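\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cum}{\operatorname{cum}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dd}{\mathrm{d}}
\begin{document}

\begin{center}
{\Large\bf Diagram discretization: Deterministic polynomial-time Bayesian computation for regression posteriors of small leverage}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}\noindent{\bf Abstract}\quad
We propose a deterministic method, called diagram discretization, for high-dimensional Bayesian computation. It applies to a log-concave density on $\R^d$ whose logarithm is a quadratic plus $n$ analytic functions of linear predictors. Let $\epsilon$ be the required accuracy, $L=\log\{(n+d)/\epsilon\}$, and $\gamma\in(0,1]$. Suppose that a local measure $\eta^2$ of leverage is at most $cL^{-2-\gamma}$ throughout a high-density region, and that one point of this region is given. We prove that the normalizing constant, mean, covariance matrix, and marginal distribution functions can be computed to accuracy $\epsilon$ with $\{(n+d)/\epsilon\}^{O(1/\gamma)}$ real-number operations. For logistic and Poisson regression with a nondegenerate design and fit, it suffices that $n$ exceed a constant multiple of $dL^{2+\gamma}$. A second consequence covers linear regression with independent log-concave priors, including the Bayesian lasso with fixed hyperparameters, when the scaled Gram matrix is within $cL^{-2-\gamma}$ of the identity in operator norm. The method combines a Laplace-type expansion of growing order with representation points that evaluate each term of the expansion in polynomial time.

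\vspace{5mm}\noindent{\bf KEY WORDS:} Bayesian lasso; derandomization; discretization approximation; Laplace expansion; marginal likelihood; representation point.

\section{Introduction}\label{sec:intro}

This paper asks whether random numbers are needed to compute a high-dimensional posterior distribution. Markov chain Monte Carlo (MCMC) integrates a log-concave function in time polynomial in the dimension and the inverse error (Lov\'asz and Vempala 2006). A deterministic alternative should offer the same guarantee.

Xiong (2025) proposed discretization approximation, which weights a fixed set of quasi-Monte Carlo points by the posterior density and then extracts representation points; see also Dick, Rudolf, and Zhu (2019). Its error bound contains the variation of the normalized density, and this grows exponentially with the dimension even for product densities. Laplace expansions behave better (Shun and McCullagh 1995). With $d$ parameters and sample size $n$, Katsevich and Katsevich (2026) bound the error of an expansion of fixed order $k$ by $O(d^{k+1}/n^k)$ for general smooth integrands. A fixed order therefore needs $n\gg d^{1+1/k}$. If $n/d$ is only a power of $\log d$, the order must grow like $\log d/\log\log d$, and direct evaluation of the terms, at cost $d^{O(k)}$, is no longer polynomial. Interpolation methods also rely on Taylor coefficients of growing order (Barvinok 2026), and for mean-field spin glasses they run in quasi-polynomial time (Bencs, Liu, and Regts 2025). Polynomial-time schemes have recently been found for zero-field Ising models with diffuse couplings (Yi 2026) and for some classes of spin systems of unbounded degree (Yin and Zhang 2026).

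In this paper we obtain a polynomial cost when $n/d$ is a power of a logarithm. We work with regression posteriors under a local condition of small leverage, stated in Section~\ref{sec:local}. The condition is deterministic, and it requires neither sparsity nor summable interactions. To our knowledge, this is the first deterministic polynomial-time guarantee of this kind for logistic regression with $n=d\,(\log d)^{O(1)}$ observations.

The method has two parts. First, we expand the posterior cumulants about the posterior mean. The remainder at order $k$ is controlled by $d(Ck\eta)^k$, where $\eta$ measures leverage, so the dimension enters only once. Second, we show that each term, or diagram, of order at most $k$ can be evaluated to accuracy $\delta$ at cost $2^{O(k)}\{(n+d)/\delta\}^{O(1)}$, whatever its graph. This is the main new step. We write the diagram as an average of tree-shaped tensors and repeatedly replace the average by a few representation points. These can be selected deterministically because inner products between the trees are exactly computable.

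Several ingredients are known. Expansion at a fixed mean is the effective action, or Plefka expansion, of physics (Jackiw 1974; Plefka 1982). Mingo and Speicher (2012) bounded graph sums by reading them as products of operators. Our random signs follow Hutchinson (1989). The greedy selection is the Maurey--Jones--Barron argument (Jones 1992; Barron 1993), which is close to herding (Chen, Welling, and Smola 2010).

Section~\ref{sec:local} presents the two parts at a fixed point. Section~\ref{sec:global} gives the main results for the whole posterior. Section~\ref{sec:ex} applies them to regression models, and Section~\ref{sec:dis} discusses their limits. All proofs are in the Appendix.

\section{Approximation around a fixed point}\label{sec:local}

\subsection{Cumulant approximation}

We consider an unnormalized density $e^{-V}$ on $\R^d$ with
\begin{equation}\label{model}
V(\theta)=Q(\theta)+\sum_{i=1}^n\ell_i(x_i'\theta),\qquad Z=\int e^{-V(\theta)}\dd\theta<\infty .
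\end{equation}
Here $n\geq1$, $Q$ is a polynomial of degree at most two, each $\ell_i$ is twice continuously differentiable, and $V$ is convex. The $\ell_i$ need not be convex. Terms with $x_i=0$ are treated as constants. Put $N=n+d$.

A prime on a vector or matrix denotes transposition, $|\cdot|$ is the Euclidean norm of a vector or tensor, and $\|\cdot\|$ is the operator norm. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. An \emph{operation} is an arithmetic operation, comparison, square root, exponential, or logarithm of real numbers, or an evaluation of some $\ell_i$ or one of its derivatives at a real point.

Fix $m\in\R^d$ with $H=\nabla^2V(m)$ positive definite. Put $t_i=x_i'm$ and $s_i=(x_i'H^{-1}x_i)^{1/2}$. We call $V$ \emph{$\eta$-regular at $m$} if each $\ell_i$ extends holomorphically to the disc $|z-t_i|<s_i/\eta$, and
\[
\sum_{i=1}^nw_ix_ix_i'\preceq H,\qquad\text{where }w_i=\sup_{|z-t_i|<s_i/\eta}|\ell_i''(z)-\ell_i''(t_i)| .
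\]
Thus the curvature changes moderately when each predictor moves by $1/\eta$ local standard deviations. The condition is affine invariant and becomes weaker as $\eta$ increases. In logistic and Poisson regression it holds with $\eta=2\max_is_i$; see Section~\ref{sec:glm}.

Choose $F$ with $FF'=H^{-1}$, and set $a_i=F'x_i/s_i$, $\omega_i=s_i^2w_i$, and $g=F'\nabla V(m)$. Then
\begin{equation}\label{normal}
V(m+Fy)=V(m)+g'y+\tfrac12|y|^2+W(y),\qquad W(y)=\sum_{i=1}^n\int_0^{a_i'y}\phi_i(t)\dd t,
\end{equation}
where $\phi_i(t)=\sum_{r\geq2}b_{ir}t^r$ for $|t|<1/\eta$, with $b_{ir}=s_i^{r+1}\ell_i^{(r+1)}(t_i)/r!$. Regularity, the Schwarz lemma, and Cauchy's estimate give, for $|t|<1/\eta$,
\begin{equation}\label{reg}
|a_i|=1,\qquad \sum_i\omega_ia_ia_i'\preceq I,\qquad |\phi_i'(t)|\leq\omega_i\eta|t|,\qquad |b_{ir}|\leq\omega_i\eta^{r-1}.
\end{equation}
In particular $\sum_i\omega_i\leq d$.

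Let $\tilde\phi_i$ be the continuous function that equals $\phi_i$ for $|t|\leq1/(10\eta)$ and is constant on each side of this interval. Define $\tilde W$ from the $\tilde\phi_i$ as in \eqref{normal}, so that $\|\nabla^2\tilde W\|\leq1/10$ almost everywhere. Let $\nu_h$ have density proportional to $\exp\{h'y-|y|^2/2-\tilde W(y)\}$, and let $h^*$ be the unique vector for which $\nu_{h^*}$ has mean zero. For $Y\sim\nu_{h^*}$ and $p\geq1$, we regard the cumulant tensor of order $p+1$ as the linear map $K_p:(\R^d)^{\otimes p}\to\R^d$ given by
\[
v'K_p(u_1\otimes\cdots\otimes u_p)=\cum(u_1'Y,\ldots,u_p'Y,v'Y).
\]

We approximate $K_p$ by compositions of simple maps. A \emph{wire} is a tensor factor equal to $\R^d$ or $\R^n$. A \emph{gate} acts on specified wires, leaves the others unchanged, and is of one of three types:
\begin{itemize}
\item a matrix of norm at most one, acting on one wire;
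\item the \emph{split} $S:\R^n\to\R^n\otimes\R^d$, given on the standard basis by $Se_i=e_i\otimes a_i$;
\item the \emph{merge} $S':\R^n\otimes\R^d\to\R^n$, given by $S'(e_i\otimes v)=(a_i'v)e_i$.
\end{itemize}
A \emph{diagram} is a composition of gates from $(\R^d)^{\otimes p}$ to $\R^d$. Every gate, and hence every diagram, has norm at most one.

\begin{theorem}\label{th:exp}
Assume \eqref{reg} with $\eta\leq1$, and let $1\leq p\leq k$ and $k\geq2$. From $\eta$, the $a_i$, and the $b_{ir}$ with $r\leq k$, one can list in $k^{Ck}N^C$ operations at most $(Ck)^{2k}$ diagrams $G_\alpha$, each with at most $4k$ gates, and numbers $c_\alpha\in[-1,1]$ such that
\[
\Big\|K_p-\sum_\alpha c_\alpha G_\alpha\Big\|\leq d\,2^pp!\,(Ck\eta)^k .
\]
\end{theorem}

The choice of center matters. An expansion about the mode contains the displacement from the mode to the mean, whose length can grow with $d$. Fixing the mean removes these terms.

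\subsection{Representation points for diagrams}

A diagram with $q$ gates may have of order $q$ wires open at once, so its intermediate tensors are too large to store. The next theorem avoids storing them.

\begin{theorem}\label{th:eval}
Let $G$ be a diagram with $q$ gates, let $u_1,\ldots,u_p,v$ be unit vectors, and let $0<\delta<1$. A deterministic algorithm computes $v'G(u_1\otimes\cdots\otimes u_p)$ within $\delta$ in $(2^qN/\delta)^C$ operations.
\end{theorem}

The algorithm writes each merge as an average over a small set of sign vectors. It passes through the gates in order and carries a discrete measure on sequences of sign vectors. Each merge enlarges the support, and a greedy choice of representation points reduces it again. In our application $k$ is of order $L/\log L$ with $L=\log(N/\epsilon)$. Then both $k^{Ck}$ and $2^{4k}$ are polynomial in $N/\epsilon$.

\section{Approximation of the whole posterior}\label{sec:global}

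Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $e^{-V}/Z$, and put
\[
\mathcal L_D=\{\theta:V(\theta)\leq\min V+D\}.
\]
The mean is unknown at the start. We locate it by following the means of the densities proportional to $e^{-\beta V}$ as $\beta$ decreases from $d^2$ to $1$. At each stage we make the correction $m\leftarrow m-F(g+h^*)$, with $h^*$ computed by Theorems~\ref{th:exp} and~\ref{th:eval}.

\begin{theorem}\label{th:main}
There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\leq1/2$, $0<\gamma\leq1$, $L=\log(N/\epsilon)$, and $D\geq d$. Suppose that $V$ in \eqref{model} is $\eta$-regular at every point of $\mathcal L_D$, where
\begin{equation}\label{small}
\eta^2\leq cL^{-2-\gamma}.
\end{equation}
Given a point of $\mathcal L_D$, a deterministic algorithm uses at most $D(N/\epsilon)^{C/\gamma}$ operations and returns $\hat Z$, $\hat\mu$, and $\hat\Sigma$ with
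\[
|\log\hat Z-\log Z|\leq\epsilon,\qquad |\Sigma^{-1/2}(\hat\mu-\mu)|\leq\epsilon,\qquad \|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\leq\epsilon .
\]
\end{theorem}

Quantiles follow by combining this result with discretization approximation. A value of a marginal density is a normalizing constant on a hyperplane, and restriction to a hyperplane preserves regularity. We can therefore compute such values on a grid and use them as probability masses.

\begin{theorem}\label{th:marg}
Assume the conditions of Theorem~\ref{th:main} with $D=3d+C_0L$, where $C_0$ is a sufficiently large absolute constant and $c$ is sufficiently small. For any $u\neq0$, a deterministic algorithm constructs in $(N/\epsilon)^{C/\gamma}$ operations a distribution on at most $C\sqrt L/\epsilon$ equally spaced points whose Kolmogorov distance from the posterior distribution of $u'\theta$ is at most $\epsilon$.
\end{theorem}

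\section{Examples}\label{sec:ex}

\subsection{Logistic and Poisson regression}\label{sec:glm}

With responses $y_i$, let $\ell_i(t)=\psi(t)-y_it$, where $\psi(t)=\log(1+e^t)$ or $\psi(t)=e^t$. Let $Q$ be convex, which covers Gaussian and flat priors. Suppose that a posterior mode $\hat\theta$ exists and that, for some $\kappa\geq1$,
\begin{itemize}
\item[(i)] $|x_i|^2\leq\kappa d$ for all $i$, and $\sum_ix_ix_i'\preceq\kappa nI$;
\item[(ii)] $\sum_{i\in\mathcal I}x_ix_i'\succeq(n/\kappa)I$ for every set $\mathcal I$ of at least $n/2$ indices;
\item[(iii)] $|x_i'\hat\theta|\leq\kappa$ for at least $3n/4$ indices.
\end{itemize}

\begin{theorem}\label{th:glm}
Let $\epsilon,\gamma,L$ be as in Theorem~\ref{th:main}. Assume {\rm(i)--(iii)} and $n\geq C_\kappa dL^{2+\gamma}$, where $C_\kappa$ is a sufficiently large constant depending only on $\kappa$. Given $\hat\theta$, the outputs of Theorems~\ref{th:main} and~\ref{th:marg} can be computed deterministically in $(N/\epsilon)^{C/\gamma}$ operations.
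\end{theorem}

The exponent does not depend on $\kappa$, and the model need not be correctly specified. By affine invariance, it suffices that (i) and (ii) hold after some invertible linear transformation of the predictors. Strongly correlated designs are therefore allowed.

\subsection{Linear regression with nonsmooth priors}

Consider the integral
\begin{equation}\label{lin}
Z=\int\exp\left(-\tfrac12\theta'\Gamma\theta+\xi'\theta\right)\prod_{j=1}^d\pi_j(\dd\theta_j),\qquad \Gamma=\Gamma',\quad\|\Gamma-I\|\leq\lambda .
\end{equation}
Up to an explicit factor, it is the marginal likelihood of a normal linear model with known error variance, scaled Gram matrix $\Gamma$, and independent priors $\pi_j$. Put
\[
\Lambda_j(t)=\log\int\exp\{(\xi_j+t)\theta-(1+\lambda)\theta^2/2\}\,\pi_j(\dd\theta).
\]
A Gaussian transformation, used in this form by Bauerschmidt and Bodineau (2019) and Montanari and Wu (2024), turns \eqref{lin} into \eqref{model} with $\ell_j=-\Lambda_j$. Accordingly, evaluating $\Lambda_j$ or one of its derivatives counts as an operation.

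\begin{theorem}\label{th:lin}
Let $0<\epsilon\leq1/2$ and $0<\gamma\leq1$. Suppose that every $\Lambda_j$ is finite with $\Lambda_j''\leq1$ on $\R$, and that $0<\lambda\leq c\{\log(2d/\epsilon)\}^{-2-\gamma}$. Then $\log Z$ can be computed deterministically within $\epsilon$ in $(2d/\epsilon)^{C/\gamma}\log(2+\max_j|\Lambda_j'(0)|)$ operations.
\end{theorem}

The condition on $\Lambda_j$ holds for every nonzero log-concave $\pi_j$, by the inequality of Brascamp and Lieb (1976). This includes the Laplace prior of the Bayesian lasso (Park and Casella 2008) with any fixed penalty. Restriction to an interval preserves log-concavity. Two applications of the theorem therefore give the posterior probability of any box, and in particular the joint distribution function, with small \emph{relative} error. Taking $\pi_j$ to be Lebesgue measure gives multivariate normal box probabilities for precision matrices $\Gamma$ of this kind.

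The condition also holds for finite measures on $\{-1,1\}$. Hence the theorem covers Ising models with arbitrary external fields and any interaction matrix of norm at most $\lambda$. The absolute row sums of such a matrix can be of order $\lambda\sqrt d$.

\section{Discussion}\label{sec:dis}

We have shown that, for regression posteriors of small leverage, marginal likelihoods, means, covariances, and marginal distribution functions can be computed in polynomial time without randomness. Discrete measures and representation points remain the basic tools, but they are applied to the terms of an expansion.

The results have three limits. First, condition \eqref{small} involves $\epsilon$. It permits any inverse polynomial error when $1/\eta$ is a suitable power of $\log N$, but it does not permit arbitrarily small error for one fixed data set. It also excludes the proportional regime, in which $n/d$ stays bounded. Our remainder bound grows with $k$ once $k$ exceeds a multiple of $1/\eta$, so that regime needs another idea. Second, the method uses the structure \eqref{model} and derivatives of the $\ell_i$, whereas discretization approximation uses density values only. Third, we count real-number operations and have not optimized the exponents or run experiments. We make no claim that the method is faster than MCMC in practice.

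\section*{Appendix}

We use the following standard facts. The Hessian of $|y|^2/2+\tilde W(y)$ lies between $0.9I$ and $1.1I$. Hence every $\nu_h$ satisfies the Poincar\'e inequality with constant $10/9$ (Brascamp and Lieb 1976). Together with the Cram\'er--Rao inequality, this gives
\begin{equation}\label{cov}
\tfrac{10}{11}I\preceq\operatorname{Cov}(\nu_h)\preceq\tfrac{10}9I\qquad\text{for all }h.\end{equation}
These covariances are the Hessians of the logarithm of the moment generating function. Thus, for a unit vector $u$, the variable $u'(Y-EY)$ has two-sided tail at most $2e^{-0.45t^2}$ and $L^r$ norm at most $C\sqrt r$ under every $\nu_h$.

\begin{lemma}\label{lem:cum}
Let $Y\sim\nu_h$, let $R$ be a function of polynomial growth, and let $p\geq1$. The tensor $\cum(R(Y),Y,\ldots,Y)$, with $p$ copies of $Y$, has Euclidean norm at most $(10/9)^{p/2}p!\operatorname{sd}R(Y)$. Consequently $\|K_p\|\leq2^pp!$, and the same bound holds at every $h$.
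\end{lemma}

\noindent\emph{Proof}\quad We iterate the Poincar\'e inequality. Let $A_p(y)$ be the $p$th derivative of $e^{z'y}/Ee^{z'Y}$ with respect to $z$ at $z=0$. These are the Appell polynomials of $\nu_h$. The cumulant in question is $E\{R(Y)A_p(Y)\}$, and $EA_p(Y)=0$. For a symmetric tensor $T$ of order $p$ with slices $T_1,\ldots,T_d$, we have $\partial_j\langle T,A_p\rangle=p\langle T_j,A_{p-1}\rangle$. Induction from $A_0=1$ gives
\[
E\langle T,A_p\rangle^2\leq\tfrac{10}9p^2\sum_jE\langle T_j,A_{p-1}\rangle^2\leq(10/9)^p(p!)^2|T|^2 .
\]
The Cauchy--Schwarz inequality proves the first claim. Taking $R(y)=v'y$ bounds the adjoint of $K_p$. \qed

\bigskip\noindent\emph{Proof of Theorem~\ref{th:exp}}\quad
Write $T_i=a_i'Y$. For $1\leq j\leq k$, put $R_{ij}(t)=\tilde\phi_i(t)-\sum_{r=2}^jb_{ir}t^r$. Then
\begin{equation}\label{taylor}
|R_{ij}(t)|\leq\omega_i|t|(10\eta|t|)^j,\qquad\text{and so}\qquad\sum_i\{ER_{ij}(T_i)^2\}^{1/2}\leq d(Ck\eta)^j .
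\end{equation}
For $10\eta|t|\leq1$, the pointwise bound follows by summing the tail of the series. For larger $|t|$, bound $|\tilde\phi_i(t)|$ by $\omega_i|t|/10$ and bound the polynomial term by term.

\emph{A recursion for the cumulants.} Integration by parts gives
\begin{equation}\label{stein}
E_{\nu_h}\{Y+\nabla\tilde W(Y)\}=h .
\end{equation}
Take the inner product with $u_1$ and differentiate at $h^*$ in the $p$ directions $u_2,\ldots,u_p,v$. We obtain
\begin{equation}\label{sd}
v'K_p(u_1\otimes\cdots\otimes u_p)=1_{\{p=1\}}v'u_1-\sum_i(a_i'u_1)\cum\big(\tilde\phi_i(T_i),u_2'Y,\ldots,u_p'Y,v'Y\big).
\end{equation}
Consider $r+p$ symbols: $r$ \emph{internal} symbols, each standing for $T_i$, the \emph{inputs} $u_2'Y,\ldots,u_p'Y$, and the \emph{output} $v'Y$. The formula of Leonov and Shiryaev (1959) states that
\[
\cum(T_i^r,u_2'Y,\ldots,u_p'Y,v'Y)=\sum_{\mathcal P}\prod_{B\in\mathcal P}\cum(B),
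\]
where $\mathcal P$ runs over the partitions in which every block contains an internal symbol. Since $EY=0$, we may omit all partitions having a block of size one. Call the remaining set $\Pi_{r,p}$.

We realize each resulting term of \eqref{sd} as a composition of maps. Put $\bar\omega_i=\max_{2\leq r\leq k}|b_{ir}|\eta^{1-r}\leq\omega_i$, and let $A$ have rows $\bar\omega_i^{1/2}a_i'$. Then $\|A\|\leq1$. For $\mathcal P\in\Pi_{r,p}$, define $G_{r,\mathcal P}$ as follows.
\begin{enumerate}
\item Apply $A$ to the first input wire, followed by $\diag(b_{ir}\eta^{1-r}/\bar\omega_i)$, with $0/0=0$. Call the resulting wire the \emph{label}.
\item Treat in turn each block $B$ that does not contain the output. If $B$ has $l$ internal symbols, split $l-1$ wires off the label. Apply $K_{|B|-1}$ to these wires and the inputs in $B$. Merge the result into the label.
\item If the block $B$ containing the output has $l$ internal symbols, split $l-1$ wires off the label and apply $A'$ to the label. Apply $K_{|B|-1}$ to these $l$ wires and the inputs in $B$.
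\end{enumerate}
Each cumulant map used here has at least one input, because $|B|\geq2$. Splits and merges preserve the index $i$ on the label. Hence $\eta^{r-1}G_{r,\mathcal P}$ represents $\sum_ib_{ir}(a_i'u_1)\prod_B\cum(B)$. By \eqref{taylor}, \eqref{sd}, and Lemma~\ref{lem:cum},
\begin{equation}\label{rule}
K_p=1_{\{p=1\}}I-\sum_{r=2}^j\eta^{r-1}\sum_{\mathcal P\in\Pi_{r,p}}G_{r,\mathcal P}+E_{p,j},\qquad\|E_{p,j}\|\leq2^pp!\,d(Ck\eta)^j .
\end{equation}
This holds for all $p\geq1$ and $1\leq j\leq k$. Apart from its cumulant maps, $G_{r,\mathcal P}$ has $r+2\leq4(r-1)$ gates. Its cumulant maps have at most $p+r-1$ inputs in total.

\emph{Iteration.} We build a rooted tree whose nodes are expressions $\pm\eta^wG$, where $G$ is a composition of gates and cumulant maps. The root is $K_p$, with $w=0$. A node with no cumulant map is \emph{finished}. At any other node, apply \eqref{rule} with $j=k-w$ to its first cumulant map and discard the remainder. The other terms, if any, are its children. The finished nodes are the terms $c_\alpha G_\alpha$ of the theorem.

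Every node has $w<k$ and at most $4w$ gates. Let $P$ be the total number of inputs of its cumulant maps. Then $P\leq p+w$, and $2w-P$ increases by at least one from parent to child. The tree therefore has at most $3k$ levels.

If the cumulant maps of a node are $K_{p_1},K_{p_2},\ldots$, assign it the weight
\[
\Phi=(24k)^{-w}\prod_l2^{p_l}p_l!.
\]
We claim that its children have total weight at most $\Phi$. Suppose that $K_q$ is being expanded. The sum of $\prod_B(|B|-1)!$ over $\Pi_{r,q}$ is at most the number of permutations of $r+q$ symbols in which every cycle contains an internal symbol. Inserting the other $q$ symbols one at a time shows that this number is $r(r+q-1)!$. Since $r\leq2^{r-1}$ and $q+r-1\leq2k$,
\[
\sum_{\mathcal P\in\Pi_{r,q}}\prod_{B\in\mathcal P}2^{|B|-1}(|B|-1)!\leq2^{q+r-1}r(r+q-1)!\leq2^qq!\,(8k)^{r-1}.
\]
The children with a given $r$ thus have total weight at most $3^{1-r}\Phi$. The child from the identity term, if present, has weight $\Phi/2$. Summing proves the claim.

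Each level consequently has total weight at most $2^pp!$. Every node has weight at least $(24k)^{-k}$, so there are at most $(Ck)^{2k}$ nodes. They can be listed within the stated cost. By Lemma~\ref{lem:cum} and \eqref{rule}, the term discarded at a node has norm at most
\[
(24k\eta)^w\,\Phi\,d(Ck\eta)^{k-w}\leq d(Ck\eta)^k\Phi .
\]
Sum over the levels and absorb $3k$ into $C^k$. \qed

\bigskip\noindent\emph{Proof of Theorem~\ref{th:eval}}\quad
One can construct in polynomial time a list of $O(d^2)$ vectors in $\{-1,1\}^d$ such that a uniform member $z$ has unbiased, four-wise independent coordinates (Alon, Babai, and Itai 1986). Put $D_z=\diag(a_i'z)$ and define $M_z(x\otimes v)=(z'v)D_zx$. Then $E_zM_z=S'$. Also $E_z(z'v)^4\leq3|v|^4$, and hence $E_z(a_i'z)^2(z'v)^2\leq3|v|^2$. Any tensor on the open wires can be written as $\chi=\sum_{i,\alpha}e_i\otimes v_{i\alpha}\otimes e_\alpha$, where $\alpha$ indexes an orthonormal basis of the other wires. Therefore
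\begin{equation}\label{three}
E_z|M_z\chi|^2=\sum_{i,\alpha}E_z(a_i'z)^2(z'v_{i\alpha})^2\leq3|\chi|^2 .
\end{equation}

Let $\sigma$ assign a sign vector to each merge among the first $t$ gates. Let $\chi_t(\sigma)$ be the result of applying these gates to $u_1\otimes\cdots\otimes u_p$, with each merge replaced by its $M_z$. We store only $\sigma$.

\emph{Inner products.} Given one square matrix $X_w$ for each open wire $w$, we can compute
\[
\Big\langle\chi_t(\sigma),\Big(\bigotimes_wX_w\Big)\chi_t(\tilde\sigma)\Big\rangle
\]
exactly in $(qN)^{O(1)}$ operations. Indeed, removing the last gate gives an expression of the same form, by the following rules.
\begin{itemize}
\item For a matrix gate $A$, replace $X$ by $A'XA$.
\item For a split, replace $X_1\otimes X_2$ by the single matrix with entries $(X_1)_{il}\,a_i'X_2a_l$.
\item For a merge with sign vectors $z$ and $\tilde z$, replace $X$ by $(D_zXD_{\tilde z})\otimes(z\tilde z')$.
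\end{itemize}
At $t=0$ the expression is $\prod_ju_j'X_ju_j$. Taking all $X_w=I$ gives inner products and norms.

\emph{Representation points.} Put $J=\lceil q^23^q/\delta^2\rceil$. After $t$ gates we maintain a sum $\hat\chi_t=\sum_jc_j\chi_t(\sigma_j)$ with at most $J$ terms, with $c_j>0$, and with \emph{mass} $\sum_jc_j|\chi_t(\sigma_j)|\leq3^{t/2}$. A gate other than a merge is applied to every term and cannot increase the mass. At a merge, replace each term by its average over $z$. This applies $S'$ exactly. By \eqref{three}, it multiplies the mass by at most $\sqrt3$.

There are now $O(Jd^2)$ terms. Discard the zero terms. If any remain, write their sum as $M\bar f$, where $M$ is the mass and $\bar f=\sum_j\lambda_jf_j$ is a convex combination of unit tensors. For every tensor $T$,
\[
\sum_j\lambda_j|T+f_j-\bar f|^2\leq|T|^2+1 .
\]
Choose $j_1,\ldots,j_J$ successively, each minimizing the norm of the current sum $\sum_l(f_{j_l}-\bar f)$. This uses only inner products, and the final squared norm is at most $J$. Replace $M\bar f$ by $(M/J)\sum_lf_{j_l}$. The mass is unchanged, and the error is at most $M/\sqrt J$.

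The exact gates are contractions, so these errors add to at most $q3^{q/2}/\sqrt J\leq\delta$. Finally, each $v'\chi_q(\sigma)$ is computed backwards with one vector per wire. The three rules are $v\mapsto A'v$, $v_1\otimes v_2\mapsto S'(v_1\otimes v_2)$, and $v\mapsto D_zv\otimes z$. The total cost is polynomial in $J$, $q$, and $N$. \qed

\bigskip
For Theorem~\ref{th:main} we need three more lemmas. We may assume equality in \eqref{small}. Put $\delta=(\epsilon/N)^{C_1}$ with a large absolute constant $C_1$, and choose $c$ afterwards. In particular $\eta\leq1/100$. Write $|v|_m=\{v'\nabla^2V(m)v\}^{1/2}$.

\begin{lemma}\label{lem:stab}
Suppose that $V$ is $\eta$-regular at $m$.
\begin{itemize}
\item[\rm(a)] If $r=|m_1-m|_m<1/\eta$, then $(1-\eta r)H\preceq\nabla^2V(m_1)\preceq(1+\eta r)H$. If $r\leq2$, then $V$ is $2\eta$-regular at $m_1$.
\item[\rm(b)] For $\beta\geq1$, the function $\beta V$ is $\eta\beta^{-1/2}$-regular at $m$.
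\item[\rm(c)] The restriction of $V$ to an affine subspace through $m$ is $\eta$-regular at $m$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof}\quad By \eqref{reg}, $\|\nabla^2W(y)\|\leq\eta|y|$, which is the first claim. For $r\leq2$, the disc required at $m_1$ lies in $|z-t_i|\leq0.53s_i/\eta$. By the Schwarz lemma, the new value of $w_i$ is at most $0.55w_i$. This proves (a). In (b), the discs are unchanged, and $H$ and the $w_i$ are multiplied by $\beta$. In (c), the $s_i$ and $w_i$ can only decrease, and the matrix inequality restricts to the subspace. \qed

\medskip
For $0\leq s\leq1$, define
\[
\Psi(s)=\min_h\log\int\exp\{h'y-|y|^2/2-s\tilde W(y)\}\dd y .
\]
At $s=1$ the minimizer is $h^*$.

\begin{lemma}\label{lem:comp}
If $V$ is $2\eta$-regular at $m$, then $h^*$, $K_1$, and $\Psi(1)$, defined with the parameter $2\eta$, can be computed within $\delta$ in $(N/\epsilon)^{C/\gamma}$ operations.
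\end{lemma}

\noindent\emph{Proof}\quad Take $k=\lceil(2C_1+1)L/(1+\frac\gamma2\log L)\rceil$. For small $c$, condition \eqref{small} gives $Ck\eta\leq e^{-1}L^{-\gamma/2}$. Hence $d(Ck\eta)^k\leq\delta^2$. Also $k\log k\leq CL/\gamma$.

Apply Theorem~\ref{th:exp}, and evaluate each diagram within $\delta^2(Ck)^{-2k}$ by Theorem~\ref{th:eval}. At the stated cost, this gives the entries of $K_1$ within $4\delta^2$. It also gives the cumulant of $T_i$ of each order $p+1\leq k+1$ within $2\delta^2\,2^pp!$. The sum of $\prod_B(|B|-1)!$ over all partitions of $r$ symbols is $r!$. The moment--cumulant formula and Lemma~\ref{lem:cum} therefore give $ET_i^r$ within $4^rr!\,\delta^2$ for $r\leq k+1$.

By \eqref{stein} and the definition of $\tilde W$,
\[
h^*=\sum_ia_iE\tilde\phi_i(T_i),\qquad E\tilde W(Y)=\sum_iE\int_0^{T_i}\tilde\phi_i(t)\dd t .
\]
Replacing $\tilde\phi_i$ by its Taylor polynomial of degree $k$ changes these quantities by at most $d(Ck\eta)^k$, by \eqref{taylor}. The errors in the moments contribute at most
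\[
d\delta^2\sum_{r=2}^k(2\eta)^{r-1}4^{r+1}r!\leq Cd\delta^2\leq\delta/4 .
\]

The same calculation applies to $s\tilde W$, because $s\phi_i$ satisfies \eqref{reg}. The function $\Psi$ is convex, being a partial minimum of a jointly convex function. We have $\Psi(0)=(d/2)\log(2\pi)$ and $\Psi'(s)=-E_s\tilde W$, where $E_s$ refers to the centered measure for $s\tilde W$. Since $|\tilde W(y)|\leq|y|^2/20$, this derivative is bounded by $d$. It is monotone, so a Riemann sum with $O(d/\delta)$ nodes gives $\Psi(1)$ within $\delta$. \qed

\begin{lemma}\label{lem:true}
Suppose that $V$ is $\eta_1$-regular at $m$ with $\eta_1\leq2\eta$, and define $\tilde W$ with the parameter $\eta_1$. Let $\bar y$ and $\Sigma_y$ be the posterior mean and covariance matrix of $y=F^{-1}(\theta-m)$. Put $\Delta=-g-h^*$. If $|\bar y|\leq1$, then $|\Delta|\leq2$. If $|\Delta|\leq2$, then the posterior of $y$ is within $\delta$ of $\nu_{-g}$ in total variation, and
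\begin{gather*}
|\bar y-\Delta|\leq|\Delta|/9+\delta,\qquad\|\Sigma_y-I\|\leq1/9+\delta,\qquad\|\Sigma_y-K_1\|\leq8|\Delta|+\delta,\\
\big|\log Z+V(m)-\log|\det F|-\Psi(1)\big|\leq|\Delta|^2+\delta .
\end{gather*}
\end{lemma}

\noindent\emph{Proof}\quad We use the lemma of Borell (1974). If a log-concave probability measure gives mass $\vartheta>0$ to a symmetric convex set $\mathcal K$, then for $t\geq1$ it gives mass at most $\vartheta\{(1-\vartheta)/\vartheta\}^{(t+1)/2}$ to the complement of $t\mathcal K$.

Fix $h$ with $|h-h^*|\leq2$. By \eqref{cov}, the mean of $\nu_h$ has length less than $3$. Put $\rho=1/(20\eta_1)$ and
\[
\mathcal K=\{y:|a_i'y|\leq\rho\text{ for all }i,\ |y_j|\leq\rho\text{ for all }j\}.
\]
Then $W=\tilde W$ on $2\mathcal K$, and $\nu_h(\mathcal K^c)\leq\zeta:=2Ne^{-0.45(\rho-3)^2}\leq0.01$. Let $\tilde Z_h$ be the normalizing constant of $\nu_h$, and set
\[
U(t)=\tilde Z_h^{-1}\int_{t\mathcal K}\exp\{h'y-|y|^2/2-W(y)\}\dd y .
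\]
The integrand is log-concave, and $1-\zeta\leq U(1)\leq U(2)\leq1$. Suppose that $t\geq2$ and $U(t)\leq1.1$. Apply Borell's lemma to the normalized restriction to $t\mathcal K$, for which $\vartheta\geq0.9$. It gives
\[
U(t)-U(2)\leq\{U(t)-U(1)\}/3 ,
\]
and hence $U(t)\leq1+\zeta/2$. By continuity $U$ never reaches $1.1$. Thus $|U(\infty)-1|\leq\zeta$.

Let $\pi_h$ be the probability measure defined by this integrand. Then $\pi_h(\mathcal K^c)\leq2\zeta$. By Borell's lemma, both $\pi_h$ and $\nu_h$ give mass at most $(3\zeta)^{(t+1)/2}$ to the complement of $t\mathcal K$. Since $|y|\leq t\rho\sqrt d$ on $t\mathcal K$,
\[
\int(1+|y|^2)\,\dd|\pi_h-\nu_h|\leq C\rho^2d\zeta\leq\delta/20
\]
for small $c$. So the means, covariance matrices, and logarithms of the normalizing constants of $\pi_h$ and $\nu_h$ agree within $\delta$.

The posterior of $y$ is $\pi_{-g}$. If $|\Delta|\leq2$, the conclusions follow by integrating along the segment from $h^*$ to $-g$, using \eqref{cov} and the bound $8$ on the third cumulant from Lemma~\ref{lem:cum}. If $|\Delta|>2$, put $e=\Delta/|\Delta|$. By H\"older's inequality, $\pi_{h^*+te}$ exists for $2\leq t\leq|\Delta|$. Its mean in the direction $e$ increases with $t$ and is at least $20/11-\delta$ at $t=2$. Hence $|\bar y|>1$. \qed

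\bigskip\noindent\emph{Proof of Theorem~\ref{th:main}}\quad
For the analysis assume $\min V=V(\hat\theta)=0$. Let $Z(\beta)=\int e^{-\beta V}$, and let $\mu_\beta$ be the mean of $e^{-\beta V}/Z(\beta)$. Convexity gives $V(\hat\theta+tv)\leq tV(\hat\theta+v)$ for $0<t\leq1$, so
\begin{equation}\label{scale}
Z(\beta)\leq Z(t\beta)\leq t^{-d}Z(\beta).
\end{equation}
Differentiating at $t=1$ and using Jensen's inequality, we get $V(\mu_\beta)\leq d/\beta$. For $\beta\geq1$, it follows that $\mu_\beta\in\mathcal L_D$ and that $\beta V$ is $\eta$-regular at $\mu_\beta$. Write $e_\beta(m)=\sqrt\beta\,|m-\mu_\beta|_{\mu_\beta}$.

\emph{Correction.} Suppose that $e_\beta(m)\leq1/2$. By Lemma~\ref{lem:stab}, $\beta V$ is $2\eta$-regular at $m$, and the local norms at $m$ and $\mu_\beta$ agree within a factor $1.01$. Form $F$ and $\Delta$ for $\beta V$. Compute $\hat\Delta$ within $\delta$ of $\Delta$ by Lemma~\ref{lem:comp}, and set $m^+=m+F\hat\Delta$. Lemma~\ref{lem:true} gives $|\Delta|\leq\frac98(|\bar y|+\delta)$ and $|\bar y-\hat\Delta|\leq|\bar y|/8+2.2\delta$. Therefore
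\begin{equation}\label{newton}
e_\beta(m^+)\leq e_\beta(m)/4+3\delta .
\end{equation}

\emph{Start.} From the given point, repeat the step $m\leftarrow m-Fg/\max(1,|g|)$ for $V$ until $|g|\leq1/(10d)$. By Lemma~\ref{lem:stab}(a), each step decreases $V$ by at least $0.49\min(1,|g|)^2$. The iterates stay in $\mathcal L_D$, and there are $O(Dd^2)$ steps. Now take $\beta=d^2$ and $\eta_1=\eta/d$. For $\beta V$ we have $|g|\leq1/10$, and
\[
|h^*|\leq\sum_iE|\tilde\phi_i(T_i)|\leq\tfrac12\eta_1\sum_i\omega_iET_i^2\leq\eta .
\]
Thus $|\Delta|\leq0.11$. Lemmas~\ref{lem:true} and~\ref{lem:stab} give $e_\beta(m)\leq1/4$.

\emph{Continuation.} Let $\beta_1=(1-\alpha)\beta\geq1$ with $0\leq\alpha\leq1/(400d)$. By \eqref{scale}, the $\chi^2$ divergence of the distribution at $\beta_1$ from that at $\beta$ is
\[
\frac{Z(\beta)Z((1-2\alpha)\beta)}{Z(\beta_1)^2}-1\leq(1-2\alpha)^{-d}-1\leq\frac1{199}.
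\]
Lemma~\ref{lem:true}, applied to $\beta V$ at $\mu_\beta$, bounds the covariance matrix by $2I$ in local coordinates. By the Cauchy--Schwarz inequality, $e_\beta(\mu_{\beta_1})\leq(2/199)^{1/2}<0.11$. Hence $e_\beta(m)\leq1/4$ implies $e_{\beta_1}(m)\leq1/2$, and one correction restores the bound $1/4$. We reach $\beta=1$ after $O(d\log(2d))$ such stages.

\emph{Output.} By \eqref{newton}, another $O(L)$ corrections give $e_1(m)\leq5\delta$, and then $|\Delta|\leq7\delta$. With the approximations of Lemma~\ref{lem:comp}, return
\[
\hat\mu=m,\qquad\hat\Sigma=F\hat K_1F',\qquad\log\hat Z=-V(m)+\log|\det F|+\hat\Psi(1).
\]
By Lemma~\ref{lem:true}, the three errors in the theorem are at most $C\delta\leq\epsilon$. Lemma~\ref{lem:comp} was used $O(d\log(2d)+L)$ times, which gives the stated cost. \qed

\bigskip\noindent\emph{Proof of Theorem~\ref{th:marg}}\quad
Use the coordinates $y$ at the final point $m$ of the preceding proof. It suffices to treat $T=e'y$, where $e=F'u/|F'u|$. Its density $f_T$ is log-concave, and its variance is at least $1/2$ by Lemma~\ref{lem:true}. Hence $f_T$ is unimodal and bounded by an absolute constant. The same lemma and the tail bound after \eqref{cov} give $P(|T|>R)\leq\epsilon/20$ for $R=6\sqrt L$.

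Up to a common factor, $f_T(t)$ is the integral of $e^{-V}$ over the hyperplane $e'y=t$. For $d=1$ this is a single density value. Otherwise, we check that Theorem~\ref{th:main} applies when $|t|\leq R$. We have $|g|\leq|h^*|+|\Delta|\leq\sqrt d$, because $|\nabla\tilde W(y)|\leq|y|/10$. Convexity gives $V(m)\leq V(\mu)+|g||\bar y|\leq\min V+d+1$. For small $c$ we have $R\leq1/(20\eta)$, so
\[
V(m+tFe)\leq V(m)+R\sqrt d+R^2\leq\min V+2d+2R^2+1 .
\]
Take $m+tFe$ as the starting point on the hyperplane. Every point at which $V$ exceeds its value there by at most $d$ lies in $\mathcal L_{3d+C_0L}$. By Lemma~\ref{lem:stab}(c), after decreasing $c$, Theorem~\ref{th:main} computes the integral within a factor $e^{\pm\epsilon/20}$.

Divide $[-R,R]$ into equal cells of length $\tau$, with midpoints $t_j$. Since $f_T$ has bounded total variation, $\tau\sum_{t_j\leq t}f_T(t_j)$ differs from $P(T\leq t)$ by at most $C\tau+\epsilon/20$, uniformly in $t$. Take $\tau$ to be a small multiple of $\epsilon$, and normalize the computed values to sum to one. \qed

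\bigskip\noindent\emph{Proof of Theorem~\ref{th:glm}}\quad
Let $t$ be real and $|z|\leq1/2$. In the Poisson case, $|\psi''(t+z)/\psi''(t)-1|\leq e^{1/2}-1<1$. In the logistic case,
\[
\psi''(t+z)/\psi''(t)=\{\cosh(z/2)+\tanh(t/2)\sinh(z/2)\}^{-2},
\]
which differs from $1$ by at most $(2-e^{1/4})^{-2}-1<1$. Thus $w_i\leq\psi''(t_i)$ whenever $\eta\geq2\max_is_i$. Since $Q$ is convex, $V$ is then $\eta$-regular.

Let $|\theta-\hat\theta|\leq1$. By (i), at most $n/4$ indices have $|x_i'(\theta-\hat\theta)|>2\sqrt\kappa$. By (iii), at least $n/2$ indices therefore have $|x_i'\theta|\leq\kappa+2\sqrt\kappa$. Condition (ii) gives $\nabla^2V(\theta)\succeq c_\kappa nI$ for some $c_\kappa>0$. Hence $V$ is $\eta$-regular on this ball with $\eta^2=4\kappa d/(c_\kappa n)$. On the boundary of the ball, $V\geq\min V+c_\kappa n/2$. By convexity $Z<\infty$, and the ball contains $\mathcal L_D$ for $D<c_\kappa n/2$. For large $C_\kappa$, this includes $D=3d+C_0L$, and \eqref{small} holds. \qed

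\bigskip\noindent\emph{Proof of Theorem~\ref{th:lin}}\quad
Factor the positive semidefinite matrix $(1+\lambda)I-\Gamma$ as $XX'$, where $X$ is $d\times d$ with rows $x_j'$. Then $\|X\|^2\leq2\lambda$. The Gaussian moment generating function gives
\[
Z=(2\pi)^{-d/2}\int e^{-V(y)}\dd y,\qquad V(y)=\tfrac12|y|^2-\sum_j\Lambda_j(x_j'y),
\]
and $(1-2\lambda)I\preceq\nabla^2V\preceq I$.

Fix $j$ and a real $t$. Let $T$ be a centered variable from the tilted measure defining $\Lambda_j(t)$. Since $\Lambda_j''\leq1$, we have $Ee^{sT}\leq e^{s^2/2}$ for real $s$. For complex $|z|\leq1/2$,
\[
|Ee^{zT}-1|\leq2E\{\cosh(T/2)-1\}\leq2(e^{1/8}-1)<0.267 .
\]
So $\log Ee^{zT}$ is holomorphic there and bounded by $0.312$. Cauchy's estimate gives $|\Lambda_j''(t+z)|\leq10$ for $|z|\leq1/4$. For $\lambda\leq1/24$ we have $s_j\leq2\sqrt\lambda$ and $11\sum_jx_jx_j'\preceq\nabla^2V$. Thus $V$ is $8\sqrt\lambda$-regular everywhere.

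The map $y\mapsto y-\nabla V(y)$ contracts distances by the factor $2\lambda$. Starting from $0$, it reaches $\mathcal L_d$ in $O(\log(2+\max_j|\Lambda_j'(0)|))$ steps. Apply Theorem~\ref{th:main} with $n=d$ and $D=d$. \qed

\vspace{8mm}\noindent{\Large\bf References}
\begin{description}\footnotesize
\item Alon, N., Babai, L., and Itai, A. (1986), A fast and simple randomized parallel algorithm for the maximal independent set problem, \textit{Journal of Algorithms}, 7, 567--583.
\item Barron, A. R. (1993), Universal approximation bounds for superpositions of a sigmoidal function, \textit{IEEE Transactions on Information Theory}, 39, 930--945.
\item Barvinok, A. (2026), Computing Gaussian and exponential integrals in $\R^n$, arXiv:2606.23556.
\item Bauerschmidt, R. and Bodineau, T. (2019), A very simple proof of the LSI for high temperature spin systems, \textit{Journal of Functional Analysis}, 276, 2582--2588.
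\item Bencs, F., Liu, K., and Regts, G. (2025), On zeros and algorithms for disordered systems: Mean-field spin glasses, arXiv:2507.15616.
\item Borell, C. (1974), Convex measures on locally convex spaces, \textit{Arkiv f\"or Matematik}, 12, 239--252.
\item Brascamp, H. J. and Lieb, E. H. (1976), On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, \textit{Journal of Functional Analysis}, 22, 366--389.
\item Chen, Y., Welling, M., and Smola, A. (2010), Super-samples from kernel herding, \textit{Uncertainty in Artificial Intelligence}, 26; arXiv:1203.3472.
\item Dick, J., Rudolf, D., and Zhu, H. (2019), A weighted discrepancy bound of quasi-Monte Carlo importance sampling, \textit{Statistics \& Probability Letters}, 149, 100--106.
\item Hutchinson, M. F. (1989), A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines, \textit{Communications in Statistics: Simulation and Computation}, 18, 1059--1076.
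\item Jackiw, R. (1974), Functional evaluation of the effective potential, \textit{Physical Review D}, 9, 1686--1701.
\item Jones, L. K. (1992), A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training, \textit{The Annals of Statistics}, 20, 608--613.
\item Katsevich, A. and Katsevich, A. (2026), High-dimensional Laplace asymptotics up to the concentration threshold, arXiv:2602.23151.
\item Leonov, V. P. and Shiryaev, A. N. (1959), On a method of calculation of semi-invariants, \textit{Theory of Probability and Its Applications}, 4, 319--329.
\item Lov\'asz, L. and Vempala, S. (2006), Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization, \textit{Foundations of Computer Science}, 47, 57--68.
\item Mingo, J. A. and Speicher, R. (2012), Sharp bounds for sums associated to graphs of matrices, \textit{Journal of Functional Analysis}, 262, 2272--2288.
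\item Montanari, A. and Wu, Y. (2024), Provably efficient posterior sampling for sparse linear regression via measure decomposition, arXiv:2406.19550.
\item Park, T. and Casella, G. (2008), The Bayesian lasso, \textit{Journal of the American Statistical Association}, 103, 681--686.
\item Plefka, T. (1982), Convergence condition of the TAP equation for the infinite-ranged Ising spin glass model, \textit{Journal of Physics A}, 15, 1971--1978.
\item Shun, Z. and McCullagh, P. (1995), Laplace approximation of high dimensional integrals, \textit{Journal of the Royal Statistical Society, Series B}, 57, 749--760.
\item Xiong, S. (2025), Discretization approximation: An alternative to Monte Carlo in Bayesian computation, arXiv:2512.11475.
\item Yi, Z. (2026), Diffuse Gaussian truncation for deterministic approximate counting, arXiv:2609.04079.
\item Yin, Y. and Zhang, X. (2026), Deterministic approximate counting beyond bounded degree, arXiv:2611.41741.
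\end{description}

\end{document}
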